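# Bell without fair coins: how far the randomised design can be weakened

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill's martingale analysis of the Aspect (CHSH) experiment spends two fresh coin tosses on every trial. We ask how far this requirement can be relaxed. Suppose first that the wings stay isolated throughout, and that their setting sequences are independent of each other and of the hidden variables, with otherwise arbitrary distributions. Let $p$ be the best chance of faking a fixed violation, and $g$ the best chance of guessing one sequence a fixed margin better than at random. Guessing shows that $p\ge g/2$. We prove that $p\le Cg^{1-\varepsilon}$ for every $\varepsilon>0$, with a smaller guessing margin which, like $C$, depends only on $\varepsilon$ and the violation. An example shows that $\varepsilon$ cannot be zero. In particular, independent stationary switches are asymptotically safe exactly when they have no spectral lines. If the wings may communicate between trials, as in Gill's protocol, fair coins are optimal. For the usual state and angles, and power tending to one, no design asymptotically beats their $0.0231\ldots$ bits of significance per bit of seed entropy.

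*AMS subject classifications:* 81P15, 60E15, 60J10, 62M07.

*Keywords and phrases:* Bell's inequality, memory loophole, periodic switching, random walk.

## 1. Introduction

The error probability of a Bell test comes from the experimenter's randomisation. Gill (2003) made this precise in order to bet safely against a network of classical computers. If fair coins choose the settings, and each trial ends before the next settings are disclosed, then the test statistic is a supermartingale whatever the computers remember. But Aspect et al. (1982) used periodic switches, and a referee might well use a pseudo-random generator. In both cases the earlier settings can determine the later ones, and the supermartingale is lost. What is left of Bell's theorem?

The answer depends on a clause in Gill's protocol which costs nothing when the coins are fair: the computers may confer between trials. Suppose first that this clause is removed, and that the two wings have independent setting generators. Let $p(\delta)$ be the largest probability with which a local model exceeds the Bell bound by $\delta$. Let $g(\eta)$ be the largest probability with which a sequence written down in advance has correlation at least $\eta$ with the settings of one wing. Our main result is

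$$
\tfrac12\,g(2\delta)\ \le\ p(\delta)\ \le\ C\,g(\eta)^{1-\varepsilon}. \tag{1}
$$

Here $\varepsilon>0$ is arbitrary, and the positive constants $\eta$ and $C$ depend on $\delta$ and $\varepsilon$ alone. They depend neither on the number of trials nor on the generators. The lower bound needs no memory. The upper bound holds even when each computer receives all its settings at once.

Section 2 reviews earlier work, and Section 3 fixes the rules and proves the lower bound. In Section 4 a quadratic form of Bell's inequality gives an upper bound with exponent $1/2$. Section 5 raises the exponent to $1-\varepsilon$, using a random walk on the pairs of setting sequences for which the computers succeed. Section 6 constructs a design which can be beaten more often than it can be guessed, by an unbounded factor. Section 7 treats periodic switches and short seeds. With isolated wings, slightly more than two tosses buy one bit of significance. Section 8 restores communication between trials, and shows that for the usual state and angles the price is then $43.2\ldots$ tosses. Section 9 says what remains open.

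## 2. Fair coins and their surrogates

For fair coins the memory loophole was closed by Gill (2003) and Barrett et al. (2002); see Elkouss and Wehner (2016) for sharp $p$-values. The first two papers also asked what happens when all settings are delivered together. Rao (2011) gives an exponential bound for that case. Barak et al. (2008) and Ambainis (2026) determine the exact exponential rate for winning every trial.

Zeilinger (1986) pointed out a danger in periodic switching. Larsson (2014) reviews how memory can exploit predictable settings, and Pironio (2015) discusses pseudo-random ones. Quantitative analyses of imperfect generators commonly assume that each setting is nearly fair given the past (Kofler et al., 2016; Elkouss and Wehner, 2016), or that the min-entropy is proportional to the number of trials (Thinh et al., 2013; Teng et al., 2015). A periodic switch satisfies neither assumption.

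The closest predecessor of (1) is Shaltiel's (2013) derandomised parallel repetition theorem for games with independent questions. He generates the questions with strong extractors, a property closely related to having small $g$. The probability of winning all the games is then at most $p$, for a seed of length proportional to $\log(1/p)$. The contribution of (1) is the optimal exponent, for every pair of independent generators and every threshold above the Bell bound.

Van Dam, Gill and Grünwald (2005) found that the CHSH experiment yields at most $0.0462\ldots$ bits of evidence per *trial*. Strongly biased settings use much less randomness per trial, which is the basis of randomness expansion (Pironio et al., 2010). One might therefore hope that they yield more evidence per *random bit*. Section 8 shows that they do not.

## 3. The experiment

There are $n$ trials. Alice's and Bob's settings form vectors $x,y\in\{-1,1\}^n$, and their outcomes form vectors $a,b\in\{-1,1\}^n$. Products of vectors are taken coordinatewise, and $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$.

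To *win* trial $i$, one needs $a_ib_i=-1$ if $x_i=y_i=-1$, and $a_ib_i=1$ otherwise. The *score* $s$ is the fraction of trials won minus the fraction lost. Thus

$$
s=\langle b,\ f+yf'\rangle,\qquad\text{where}\quad f=a\,\frac{1+x}2,\quad f'=a\,\frac{1-x}2 .
$$

With fair coins, a local model has expected score at most $1/2$. Maximally entangled photons measured at the usual angles lose the trials independently with probability $q=\sin^2(\pi/8)$, whatever the settings. Their score is therefore close to $1/\sqrt2$ under any design.

Through Section 7, a *design* is a pair of distributions $\mu,\nu$ on $\{-1,1\}^n$, known to the opponent, from which $x$ and $y$ are drawn independently. The hidden variable $\lambda$ is independent of $(x,y)$. We distinguish two kinds of local model.

- In an *isolated* model, $a$ is a function of $(x,\lambda)$ and $b$ is a function of $(y,\lambda)$.
- In a *communicating* model, $a_i$ is a function of $x_i$, $\lambda$, and all earlier settings and outcomes in both wings, and similarly for $b_i$. This is Gill's protocol.

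For $0<\delta\le1/2$ and $0<\eta\le1$, define

$$
p(\delta)=\max_{\text{isolated models}}\Pr\{s\ge\tfrac12+\delta\},
$$

$$
g(\eta)=\max_{z\in\{-1,1\}^n}\ \max\bigl(\Pr\{\langle z,x\rangle\ge\eta\},\ \Pr\{\langle z,y\rangle\ge\eta\}\bigr).
$$

Conditioning on $\lambda$ shows that $p(\delta)$ is attained by a deterministic model.

In a single trial, the four rules $(a_i,b_i)=(1,1)$, $(x_i,1)$, $(1,y_i)$ and $(x_i,-y_i)$ each lose at exactly one pair of settings, and the four pairs are different. So the opponent may choose where to lose.

Suppose, by symmetry, that $z$ attains $g(2\delta)$ in Bob's wing. Draw one fair sign $\iota$, and arrange to lose trial $i$ only at the pair $(\iota,-z_i)$. If $\langle z,y\rangle\ge2\delta$, then $y_i=-z_i$ in at most a fraction $1/2-\delta$ of the trials. For at least one value of $\iota$, at most half of these are lost, and then $s\ge1/2+\delta$. This proves the lower bound in (1).

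After relabelling, Gill's statistic $N_{12}-N_{11}-N_{21}-N_{22}$ equals $n$ times

$$
\tfrac12\bigl(s-\tfrac12\bigr)+\tfrac14\bigl(\langle x,y\rangle-\langle1,x\rangle-\langle1,y\rangle\bigr).
$$

It therefore reaches $\delta n$ with probability at most $p(\delta)+3g(2\delta/3)$, so our upper bounds carry over to it.

## 4. A quadratic Bell inequality

Let $\Omega$ be the disjoint union of the supports of $\mu$ and $\nu$, with the measure $m=\mu+\nu$ of total mass $2$. A point $w\in\Omega$ is a setting sequence labelled with its wing. We first record that averages over $\Omega$ with bounded weights are nearly unbiased.

**Lemma 1.** *If $0\le h\le M$ on $\Omega$ and $z\in[-1,1]^n$, then*

$$
\Bigl|\sum_w m(w)h(w)\langle w,z\rangle\Bigr|\ \le\ \eta\sum_w m(w)h(w)+2M g(\eta).
$$

*If $h$ vanishes in one wing, the factor $2$ can be omitted.*

*Proof.* The sum is linear in $z$, so it suffices to bound it from above for $z\in\{-1,1\}^n$. For such $z$, use $\langle w,z\rangle\le\eta+1\{\langle w,z\rangle\ge\eta\}$. ∎

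The next inequality is a version of the familiar argument that no-signalling correlations which can be shared with two copies of Alice obey CHSH (Masanes et al., 2006; Toner, 2009).

**Lemma 2.** *Fix $y$ and $b$, and let $(x,a)$ have any distribution. Write $F$, $F'$ and $\bar x$ for the expectations of $f$, $f'$ and $x$. Then*

$$
\mathrm E\,s\ \le\ \tfrac12+2\langle y,FF'\rangle+\langle1,|\bar x|\rangle .
$$

*Proof.* Work in one coordinate, and put $r=(1+\bar x)/2$ and $r'=(1-\bar x)/2$. Since $|F|\le r$ and $|F'|\le r'$, we have $(r-bF)(r'-byF')\ge0$. This says that $b(r'F+ryF')\le rr'+yFF'$. Consequently

$$
b(F+yF')=2b(r'F+ryF')+b\bar x(F-yF')\le\tfrac12+2yFF'+|\bar x| .
$$

Now average over the coordinates. ∎

These lemmas already give a bound with small constants, though with the wrong exponent. Fix a deterministic model attaining $p=p(\delta)$, and write $g=g(\eta)$. Call $x$ and $y$ *neighbours* if the model scores at least $1/2+\delta$ on them. This makes $\Omega$ a bipartite graph.

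Let $D(y)$ be the $\mu$-measure of the neighbours of $y$. When $D(y)>0$, apply Lemma 2 to $\mu$ conditioned on these neighbours, and Lemma 1 with $z=\operatorname{sign}\bar x$. We obtain

$$
\delta\le2\langle y,F_yF'_y\rangle+\eta+g/D(y). \tag{2}
$$

Put $Z=\sum_y\nu(y)D(y)^2$, so that $Z\ge p^2$. Expand $F_yF'_y$ as an average over two neighbours $x,x'$ of $y$. For each fixed pair $x,x'$, apply Lemma 1 to their common neighbours, with $z=f(x)f'(x')$. This gives

$$
\sum_y\nu(y)D(y)^2\langle y,F_yF'_y\rangle\le\eta Z+g .
$$

Multiplying (2) by $\nu(y)D(y)^2$ and summing, we find $\delta Z\le3\eta Z+3g$. The choice $\eta=\delta/6$ yields

$$
p(\delta)\le\sqrt{6\,g(\delta/6)/\delta}. \tag{3}
$$

The square root arises because two neighbours are needed to predict $y$, and conditioning on each costs a factor $p$. We shall replace them by two distant points of the graph, which cost almost nothing.

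## 5. Random walks

**Theorem 1.** *For every $\delta\in(0,1/2]$ and $\varepsilon\in(0,1)$ there are $\eta>0$ and $C<\infty$ such that (1) holds for every $n$ and every pair of independent setting sequences.*

We first pass to a subgraph in which small sets expand. The device is that of the $\alpha$-maximal graphs of Tomon (2024). Expansion makes a random walk spread, a principle used for instance by Arora, Barak and Steurer (2015). After a bounded number of steps, the endpoints of two walks are then useless for predicting their starting point. A spectral argument will show that a Bell violation nevertheless forces them to predict it.

*Proof.* Only the upper bound remains. Put $\alpha=\varepsilon/2$, choose an integer $t\ge1$ with $4(1+\alpha)^{1-t}\le\alpha$, and set

$$
L=\Bigl\lceil\frac{256\,t^2}{\delta^2}\Bigr\rceil,\quad \Lambda=2^{Lt},\quad \eta=\frac{\delta}{40\Lambda^2},\quad \tau=\frac{\delta}{128\,t\Lambda^2},\quad K=\frac{16}{\tau^4}.
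$$

All these numbers depend only on $\delta$ and $\varepsilon$. We use the graph of Section 4, and may assume that $p>0$.

**The subgraph.** For $U\subseteq\Omega$, let $e(U)$ be the sum of $\mu(x)\nu(y)$ over the edges inside $U$. Choose a nonempty set $G$ maximising $e(G)/m(G)^{1+\alpha}$, and write $e=e(G)$ and $d=e/m(G)$. Comparison with $\Omega$, together with $e\le m(G)^2/4$, gives

$$
p/4\le e/m(G)^{1+\alpha}\le m(G)^{1-\alpha}/4 .
$$

Thus $m(G)\ge p^{1/(1-\alpha)}$, and

$$
d\ge\tfrac14\,p\,m(G)^\alpha\ge\tfrac14\,p^{1/(1-\alpha)}. \tag{4}
$$

For $w\in G$, let $d(w)$ be the $m$-measure of its neighbours in $G$. Deleting $w$ cannot increase the maximised ratio, so

$$
e-m(w)d(w)\le e\bigl(1-m(w)/m(G)\bigr)^{1+\alpha}\le e-m(w)d .
$$

Hence $d\le d(w)\le1$ for every $w\in G$.

Let $P$ be the random walk on $G$ which moves from $w$ to a neighbour $u$ with probability $m(u)/d(w)$. It is reversible with respect to $\pi(w)=m(w)d(w)/(2e)$, and each wing has $\pi$-mass $1/2$. The degree bound and the identity $\pi=\pi P$ give

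$$
\frac{m(w)}{2m(G)}\le\pi(w)\le\frac{m(w)}d . \tag{5}
$$

By maximality and (5), all $U,V\subseteq G$ satisfy

$$
\sum_{w\in U}\pi(w)P(w,V)\le\frac{e(U\cup V)}e\le\Bigl(\frac{m(U\cup V)}{m(G)}\Bigr)^{1+\alpha}\le\bigl(2\pi(U)+2\pi(V)\bigr)^{1+\alpha}. \tag{6}
$$

**The walk spreads.** Write $\pi(h)$ for the integral of a function $h$. Suppose that $0\le h\le M$ and $\pi(h)\le1$. Put $M'=(KM)^{1/(1+\alpha)}$ and $V=\{Ph>M'\}$. We claim that

$$
\pi(1_V\,Ph)\le2\tau . \tag{7}
$$

Let $U=\{P1_V>\tau\}$. Markov's inequality gives $\pi(V)\le1/M'$ and $\pi(U)\le\pi(V)/\tau$. By (6),

$$
\tau\pi(U)\le\Bigl(\frac4{\tau M'}\Bigr)^{1+\alpha}\le\frac{16}{\tau^2KM}=\frac{\tau^2}M .
$$

Reversibility now gives $\pi(1_VPh)=\pi(h\,P1_V)\le\tau+M\pi(U)\le2\tau$, which is (7).

Let $h_j(w,u)=P^j(w,u)/\pi(u)$ be the density of the walk after $j$ steps from $w$. By reversibility, $h_{j+1}(w,\cdot)=Ph_j(w,\cdot)$. Define

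$$
M_j=K^{1/\alpha}\,d^{-2(1+\alpha)^{1-j}} .
$$

Then $h_1\le2e/d^2\le M_1$ and $M_{j+1}=(KM_j)^{1/(1+\alpha)}$.

Start with $\tilde h_1=h_1$. For $j<t$, obtain $\tilde h_{j+1}(w,\cdot)$ from $P\tilde h_j(w,\cdot)$ by replacing all values above $M_{j+1}$ by zero. By (7), each such step loses mass at most $2\tau$. From step $t$ onwards apply $P$ without truncation, which preserves the mass and does not increase the maximum. For every $j\ge t$ and every $w$, we then have

$$
0\le\tilde h_j\le\min(h_j,M_t),\qquad \pi\bigl(\tilde h_j(w,\cdot)\bigr)\ge1-2\tau t . \tag{8}
$$

Our choice of $t$ ensures that $M_t^2\le K^{2/\alpha}d^{-\alpha}$.

**Long walks do not predict the settings.** For $\phi,\psi:G\to\mathbb R^n$, define

$$
B(\phi,\psi)=\sum_w\pi(w)\langle w,\phi(w)\psi(w)\rangle,\qquad \|\phi\|^2=\sum_w\pi(w)\langle\phi(w),\phi(w)\rangle .
$$

Then $|B(\phi,\psi)|\le\|\phi\|\,\|\psi\|$, and $P$ is a self-adjoint contraction for this norm. Regard $f$ and $f'$ as functions on $G$ which vanish in Bob's wing. Their entries lie in $[-1,1]$. For $j,k\ge t$,

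$$
B(P^jf,P^kf')=\sum_{u,u'}\pi(u)\pi(u')\sum_w\pi(w)h_j(w,u)h_k(w,u')\,\langle w,f(u)f'(u')\rangle .
$$

The weights in this triple sum form a probability distribution. By (8), replacing $h_j,h_k$ by $\tilde h_j,\tilde h_k$ removes mass at most $4\tau t$, and so changes the sum by at most that amount. After the replacement, (5) shows that the weight of $w$ in the inner sum is at most $m(w)M_t^2/d$. Applying Lemma 1 for each pair $u,u'$, we conclude that

$$
|B(P^jf,P^kf')|\le4\tau t+\eta+2K^{2/\alpha}g/d^{1+\alpha}\qquad(j,k\ge t). \tag{9}
$$

**Short walks do.** For each $y$ in Bob's part of $G$, the argument for (2), applied to the distribution $P(y,\cdot)$, gives

$$
\delta\le2\langle y,(Pf)(y)\,(Pf')(y)\rangle+\eta+g/d .
$$

The function $Pf$ vanishes in Alice's wing, and Bob's wing has mass $1/2$. Averaging therefore gives

$$
\delta\le4B(Pf,Pf')+\eta+g/d . \tag{10}
$$

**Comparing the two.** Consider the polynomial

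$$
R(v)=v\bigl(1-(1-v^2)^L\bigr)^t .
$$

It contains only powers greater than $t$, and the absolute values of its coefficients sum to at most $\Lambda$. On $[-1,1]$ we have $|R|\le1$ and

$$
|v-R(v)|\le t|v|\exp(-Lv^2)\le t/\sqrt L\le\delta/16 .
$$

By the spectral theorem, $B(Pf,Pf')$ differs from $B(R(P)f,R(P)f')$ by at most $\delta/8$. By bilinearity, the latter is at most $\Lambda^2$ times the right side of (9). Substituting in (10),

$$
\delta\le\frac\delta2+16\Lambda^2\tau t+5\Lambda^2\eta+\frac{9\Lambda^2K^{2/\alpha}g}{d^{1+\alpha}}
=\frac{3\delta}4+\frac{9\Lambda^2K^{2/\alpha}g}{d^{1+\alpha}} .
$$

Thus $d^{1+\alpha}\le36\Lambda^2K^{2/\alpha}g/\delta$. Together with (4), this gives

$$
p\le(4d)^{1-\alpha}\le Cg^{(1-\alpha)/(1+\alpha)}\le Cg^{1-\varepsilon}.\qquad ∎
$$

For any sequence of designs and any scale $r_n\to\infty$, Theorem 1 gives the identity

$$
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\frac{\log(1/p_n(\delta))}{r_n}
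=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\frac{\log(1/g_n(\eta))}{r_n}.
$$

In this sense, faking a small violation is exactly as hard as guessing the settings slightly better than chance.

## 6. Winning without guessing

Could (1) hold with $\varepsilon=0$? It cannot, even if the computers must win every trial and $\eta$ is as small a constant as we please.

Let $n=2^k$, and index the trials by $i\in\{0,1\}^k$. In the *Walsh design*, each wing independently chooses one of the $2n$ sequences

$$
i\mapsto\pm(-1)^{u\cdot i},\qquad u\in\{0,1\}^k,
$$

uniformly at random.

**Theorem 2.** *For the Walsh design and every $\eta\in(0,1]$,*

$$
g(\eta)\le\frac1{2\eta^2n},\qquad p(\tfrac12)\ge\frac{\log_2n}{8n}.
$$

*Proof.* The sequences $(-1)^{u\cdot i}$ are orthonormal. By Bessel's inequality, at most $\eta^{-2}$ of the $2n$ signed sequences have inner product at least $\eta$ with a given $z$. This proves the first bound.

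For the second, arrange the combinations of wing, setting and outcome around a cycle of length eight.

| Position modulo 8 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Wing | A | B | A | B | A | B | A | B |
| Setting | + | + | − | − | + | + | − | − |
| Outcome | + | + | + | − | − | − | − | + |

Any two adjacent columns, including columns 7 and 0, make a winning trial. The setting in position $H$ is $(-1)^{\lfloor H/2\rfloor}$.

Write $|u|$ for the number of ones in $u$, and define the integers

$$
H_i(u)=\sum_{j=1}^k u_j(-1)^{i_j}=|u|-2\,u\cdot i .
$$

The settings in these positions form the sequence $w(u)$ given by $w_i(u)=(-1)^{\lfloor|u|/2\rfloor+u\cdot i}$, which belongs to the design.

If Alice receives $w(u)$ with $|u|$ even, she answers trial $i$ with the outcome in position $H_i(u)$. Bob does the same when he receives $w(v)$ with $|v|$ odd. Otherwise they answer arbitrarily. When $u$ and $v$ differ in one coordinate, $H_i(u)-H_i(v)=\pm1$ for every $i$, so every trial is won. There are $kn/2$ such pairs among the $4n^2$ equally likely pairs of sequences. ∎

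The computers hardly need simultaneous delivery here. If the zero vector and the $k$ unit vectors index the first trials, each computer knows its whole sequence after $k+1$ trials.

The construction also shows why Theorem 1 assumes independent generators. Let $(u,v)$ be a uniformly chosen edge of the cube with $|u|$ even, and use the settings $x=w(u)$ and $y=w(v)$. Given the entire sequence in one wing, the other is uniform on $k$ orthogonal sequences. Any guess based on the first therefore reaches correlation $\eta$ with the second with probability at most $1/(\eta^2k)$. Yet isolated computers win every trial with certainty.

## 7. Periodic switches and short seeds

Let $(x_i)$ and $(y_i)$ be independent stationary processes with values $\pm1$. The spectral measure of $(x_i)$ is the measure on the circle with Fourier coefficients $\rho(j)=\mathrm E\,x_0x_j$. We do not centre the process, so a bias produces an atom at zero.

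Call the design *safe* against a class of models if, for every $\delta>0$, their best probability of scoring at least $1/2+\delta$ on the first $n$ trials tends to zero.

**Theorem 3.** *For independent stationary settings:*

1. *The design is safe against isolated models if and only if neither spectral measure has an atom.*
2. *If both spectral measures have bounded densities, then $p_n(\delta)\le n^{-1+o(1)}$ for each fixed $\delta$.*
3. *The design is safe against communicating models if and only if both processes consist of independent fair coins.*

*Proof.* Let $\Gamma$ be the $n\times n$ matrix with entries $\rho(i-j)$. For every sign vector $z$,

$$
\mathrm E\langle z,x\rangle^2\le\frac{\|\Gamma\|_{\rm op}}n\le\Bigl(\frac1n\sum_{|j|<n}\rho(j)^2\Bigr)^{1/2},
$$

and similarly for $y$. If there are no atoms, the right side tends to zero by Wiener's lemma. Chebyshev's inequality and (3) then give safety. If the densities are bounded, so is $\|\Gamma\|_{\rm op}$. Then $g_n(\eta)=O(1/(\eta^2n))$, and Theorem 1 gives part 2.

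Suppose instead that the spectral measure of $(x_i)$ has mass $c>0$ at $\omega$. The average of $x_j\exp(-\sqrt{-1}\,\omega j)$ over $j\le n$ has modulus at most $1$ and mean square modulus at least $c$. Hence one of the four vectors $z=\pm(\cos\omega j)_j$, $\pm(\sin\omega j)_j$ satisfies $\mathrm E\max(\langle z,x\rangle,0)\ge c/4$. Lemma 1 gives $g_n(c/8)\ge c/8$. So $p_n(c/16)\ge c/16$ for every $n$, which completes part 1.

With fair coins, a communicating model wins each trial with conditional probability at most $3/4$, and Gill's martingale argument gives safety. If $(y_i)$, say, is not a sequence of independent fair coins, then for some $k$ a predictor $z_i\in\{-1,1\}$ based on its previous $k$ values has $\mathrm E\,z_iy_i=c>0$. Communicating computers can both evaluate $z_i$ and use the strategy of Section 3. Their expected score tends to $(1+c)/2$. Since $s\le1$, they exceed $1/2+c/4$ with probability bounded away from zero. ∎

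Consider the strictly periodic signal $\operatorname{sign}\cos2\pi(\theta+i\varphi)$, sampled at the trials $i=1,2,\ldots$, with uniform phase $\theta$. If the opponent knows the frequency $\varphi$, it is unsafe.

Now let each wing independently draw both its phase and its frequency uniformly from $[0,1)$. The settings are pairwise independent, so part 2 applies. On the other hand, the first $n$ settings of a wing all equal $1$ if $\theta$ and $\varphi$ lie within $1/8$ and $1/(8n)$ of an integer, respectively. This has probability $1/(16n)$. For every fixed $\delta\in(0,1/2]$, therefore,

$$
\frac1{32n}\le p_n(\delta)\le n^{-1+o(1)} .
$$

A periodic switch with a secret frequency gives a valid test against isolated computers, and Theorem 1 identifies its error exponent.

For pseudo-random settings, let each wing use $k$ tosses to choose among $2^k$ sequences whose pairwise inner products are at most $\eta^2/2$. For fixed $\eta$, the small-bias spaces of Naor and Naor (1993) provide explicit families of this kind with $n=O(k)$. If $J$ of the sequences have inner product at least $\eta$ with $z$, then Cauchy–Schwarz applied to their sum gives $J^2\eta^2\le J+J^2\eta^2/2$. Hence $g(\eta)\le2\eta^{-2}2^{-k}$. Taking $\eta$ from Theorem 1, *every* such family satisfies

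$$
p(\delta)=O\bigl(2^{-(1-\varepsilon)k}\bigr).
$$

Conversely, independent generators using $2k$ tosses in total have $g(1)\ge2^{-k}$, and so $p(\delta)\ge2^{-k-1}$. For these tests, the limiting price of one bit of significance is two tosses.

## 8. When the wings confer between trials

We return to Gill's protocol, and give the referee much more freedom. She holds a discrete random seed, independent of the devices, with Shannon entropy $H$ bits. The pair of settings in each trial, the decision to stop, and the final verdict may be any functions of the seed and the record so far. The number of trials has an arbitrary finite bound. She may thus bias the settings, correlate them, repeat them, or recycle earlier outcomes as random bits.

The quantum devices are those of Section 3. Given the seed and the past, they lose with probability $q=\sin^2(\pi/8)$, and the two outcome pairs with a given product are equally likely. Put

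$$
c(\ell)=q\ln\frac q\ell+(1-q)\ln\frac{1-q}{1-\ell},\qquad \gamma=\frac{c(1/4)}{\ln4}=0.023136\ldots
$$

**Theorem 4.** *Suppose that these quantum devices pass the test with probability at least $1-\beta\ge1/2$, and that every communicating local model passes with probability at most $p$. Then*

$$
(1-\beta)\log_2(1/p)-h_2(\beta)\le\gamma H, \tag{11}
$$

*where $h_2$ is the binary entropy in bits. The constant $\gamma$ is best possible, and is approached by independent fair coins.*

The opponent will lose less often at the likelier pairs of settings. We first show that he can do so while keeping the evidence against him proportional to the information which the settings reveal.

*Proof.* Put $\kappa=4\gamma/c'(1/4)$, and define

$$
\ell(\sigma)=\max\bigl\{q,\ \tfrac14-\kappa(\sigma-\tfrac14)\bigr\},\qquad0\le\sigma\le1 .
$$

We claim that

$$
c(\ell(\sigma))\le\gamma\ln(1/\sigma). \tag{12}
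$$

Numerically, $c'(1/4)\approx0.5523$, $c''(1/4)\approx3.861$ and $\kappa\approx0.1676$. Thus $\ell(0)<1/3$, and $\ell$ reaches $q$ at $\sigma_0\approx0.868$. For $\sigma\ge\sigma_0$ the left side of (12) is zero.

On $(0,\sigma_0)$, let $\Phi(\sigma)=\gamma\ln(1/\sigma)-c(\ell(\sigma))$ and

$$
\Psi(\sigma)=\sigma\Phi'(\sigma)=\kappa\sigma c'(\ell(\sigma))-\gamma .
$$

We have $c''>0$. Since $(1-q)/q<8$, we also have

$$
c'''(\ell)=\frac{2(1-q)}{(1-\ell)^3}-\frac{2q}{\ell^3}<0\qquad(\ell\le1/3).
$$

Hence $\Psi''=-2\kappa^2c''+\kappa^3\sigma c'''<0$. Moreover $\Psi(1/4)=0$, and

$$
\Psi'(1/4)=\kappa\bigl(c'(1/4)-\kappa c''(1/4)/4\bigr)>0 .
$$

It follows that $\Phi$ decreases up to $1/4$, then increases, and changes direction at most once more. As $\Phi(1/4)=0$ and $\Phi(\sigma_0)>0$, this proves (12).

Now we construct the local model. Before trial $i$, both computers know the record $T_{i-1}$ of earlier settings and outcomes. They calculate the probabilities $\sigma_1,\ldots,\sigma_4$ of the four pairs of settings in the quantum experiment, given this record and given that trial $i$ takes place.

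We have $\sum_j\ell(\sigma_j)\ge1>4q$. The computers can therefore choose numbers $\ell_j\in[q,\ell(\sigma_j)]$ with sum $1$. With probability $\ell_j$ they use the rule which loses only at pair $j$, and they multiply both outcomes by a common fair sign. If pair $j$ occurs, the Kullback–Leibler divergence of the quantum outcome distribution from theirs is $c(\ell_j)$. Since $c$ increases on $[q,1)$, this is at most $\gamma\ln(1/\sigma_j)$ by (12).

Let $Z_i$ be the referee's decision at step $i$, either a pair of settings or the decision to stop, and include it in $T_i$. Let $\mathsf Q$ and $\mathsf L$ be the joint laws of seed and record for the quantum and local devices. We measure information in bits, and take entropies under $\mathsf Q$. The chain rule gives

$$
D(\mathsf Q\,\|\,\mathsf L)\le\gamma\sum_i\mathrm H(Z_i\mid T_{i-1})
=\gamma\sum_i\mathrm I(\text{seed};Z_i\mid T_{i-1})
\le\gamma\sum_i\mathrm I(\text{seed};T_i\mid T_{i-1})\le\gamma H .
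$$

The equality holds because the seed and $T_{i-1}$ determine $Z_i$. Reducing the data to the verdict cannot increase the divergence, and the divergence between the verdicts is at least the left side of (11). This proves the inequality.

Finally, $n$ trials with fair coins use $H=2n$ bits. Accept if at most $qn+n^{2/3}$ trials are lost. Then $\beta\to0$. Under a communicating model, the number of wins is stochastically dominated by a binomial variable with parameters $n$ and $3/4$. Chernoff's bound gives $\ln(1/p)\ge n\bigl(c(1/4)-o(1)\bigr)$, that is, $\log_2(1/p)\ge(\gamma-o(1))H$. ∎

For Gill's error probabilities $p=\beta=10^{-6}$, inequality (11) requires more than $861$ bits of seed, however many photon pairs are measured. This is a lower bound only. The sharpness in Theorem 4 concerns the limit in which $p$ tends to zero much faster than $\beta$.

## 9. Fresh randomness, or secrecy?

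The two protocols ask different things of the settings. When the computers confer, each setting becomes public after use, and the referee must pay for evidence at the same rate as with fair coins. When they are isolated, two independent secrets can serve for the whole experiment. The strength of the test is then governed by the chance of guessing them.

Two quantitative questions remain. First, the constants in Theorem 1 are very large, so for a practical sample size one would use (3). Second, for fixed margins we have not determined how far $p$ can exceed $g$. Theorem 2 shows that the ratio can be of order $\log(1/g)$, while Theorem 1 allows a small power of $1/g$. We do not know whether a power of the logarithm always suffices.
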